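# How Many Functions Certify *p* Until *q* Under Approximate Flow Lengths?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Maghenem, and Sanfelice certify the formula $p\,\mathcal U_s q$ for a hybrid system by comparing one Lyapunov-like function with a scalar reduced system whose flow lengths lie in a given set $\mathcal I$. We allow $m$ functions and an order-preserving reduced system of dimension $m$. We ask how large $m$ must be when the functions cannot read the clock that schedules the jumps.

Suppose that the hybrid basic conditions hold and that $\mathcal I$ is compact with maximum $\tau_M>0$. Suppose that $p$ and $q$ define closed sets $P$ and $Q$, with $Z=P\setminus\operatorname{int}Q$ compact. Finally, suppose that solutions make at most $N\ge2$ jumps in $Z$ whenever their flow lengths are within $\varepsilon\in(0,\tau_M]$ of $\mathcal I$. We prove that $O((\tau_M/\varepsilon)\log N)$ smooth functions then certify the exit from $Z$, whatever the state dimension and the dynamics. Together with $p\,\mathcal U_w q$, this yields $p\,\mathcal U_s q$ for the complete solutions with flow lengths in $\mathcal I$. When $N\ge(\tau_M/\varepsilon)^4$, this order is necessary for some smooth planar system. Even among planar linear systems with periodic jumps, no fixed number of functions suffices.

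## I. Introduction

### A. Background and Motivation

A strong until formula requires that solutions respect $p$ while waiting for $q$, and that the wait ends. In [1], the first requirement is certified with a barrier function, and several tests are given for the second. One of them bounds the evolution of a function $v$ by $\dot v\le f_c(v)$ and $v^+\le f_d(v)$, and then studies the scalar system defined by $f_c$ and $f_d$. As noted in [1, Remark 4.12], that system need not jump when the original one does. The remedy in [1, Theorems 4.14 and 6.10] is to give the reduced system a timer and a set $\mathcal I$ of admissible flow lengths.

This test separates the dynamics from the timing. The function $v$ accounts for the flow and jump maps, while the timing enters only through $\mathcal I$. It is natural to ask what this separation costs. If one function is not enough, are finitely many enough, and what determines their number?

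Vector Lyapunov functions go back to Bellman and Matrosov [2], [3], and they give sufficient conditions for impulsive systems [4], [5]. Scalar rate conditions under dwell-time constraints appear in [6], [7]. The closest converse theorems are of a different kind. Some let the function depend on time or on a timer [8], [9]. For switched systems, others use inequalities that involve the solutions of the subsystems [10], or characterize a stronger property of average dwell-time type [11]. We know of no earlier converse theorem for the vector version of the test in [1], and of no earlier bounds on the dimension that it requires.

### B. Contributions

We work under the hybrid basic conditions, with $\mathcal I$ and $Z=P\setminus\operatorname{int}Q$ compact. Let $\varepsilon\in(0,\tau_M]$ be a tolerated error in the flow lengths, let $N\ge2$ bound the number of jumps in $Z$ under that error, and put $\rho:=\tau_M/\varepsilon$.

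- In Section III, we formulate the test with $m$ functions. We show that planar linear systems with periodic jumps can require arbitrarily large $m$.
- In Section IV, we prove that $960\,\rho\log_2N$ functions always suffice. This bound involves neither the state dimension nor any Lipschitz constant.
- In Section V, for each $\mathcal I$ and each $N\ge\max\{2,\rho^4\}$, we construct a smooth planar system that requires at least $\frac1{100}\rho\log_2N$ functions.
- In Section VI, we deduce that a strict form of the test succeeds for some $m$ if and only if no complete solution with flow lengths in $\mathcal I$ remains in $Z$.

Three ideas are borrowed. The basic obstruction is the standard example in the theory of order dimension [12]. The division of a moving window into blocks comes from algorithms for running maxima [13], [14]. Smoothing by inflation and convolution is customary in converse Lyapunov theory [15].

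Section II contains preliminaries, and two standard facts are recalled in the Appendix.

**Notation.** Inequalities, minima, and maxima of vectors are taken componentwise. In particular, $y<r$ means $y_i<r_i$ for all $i$. A map $f:\mathbb R^m\to\mathbb R^m$ is *nondecreasing* if $y\le y'$ implies $f(y)\le f(y')$. It is *quasimonotone* if each $f_i$ is nondecreasing in $y_l$ for all $l\ne i$. The closed unit ball is $\mathbb B$, and $[t]_+:=\max\{t,0\}$.

## II. Preliminaries

### A. Hybrid Systems and Flow Lengths

We consider systems $\mathcal H=(C,F,D,G)$ on $\mathbb R^n$ given by
$$\dot x\in F(x)\quad x\in C,\qquad\qquad x^+\in G(x)\quad x\in D,$$
with solutions defined on hybrid time domains as in [1], [16]. A solution is complete if its domain is unbounded.

**Definition 2.1 ($\mathcal I$-solution).** Let $\mathcal I\subset\mathbb R_{\ge0}$ be nonempty and compact. A solution is an *$\mathcal I$-solution* if each of its flow intervals has length at most $\max\mathcal I$, and each flow interval that ends with a jump has length in $\mathcal I$.

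A complete $\mathcal I$-solution jumps infinitely often. We write $\mathcal I_\varepsilon:=(\mathcal I+[-\varepsilon,\varepsilon])\cap\mathbb R_{\ge0}$.

**Remark 2.2.** In [1], the set $\mathcal I$ contains the flow lengths of all solutions under consideration. Here, $\mathcal I$ selects those solutions, and $\mathcal H$ may have others. Thus the timer or scheduler that enforces the flow lengths need not be part of the state $x$.

### B. Until Operators

Let $P$ and $Q$ be the sets on which the propositions $p$ and $q$ hold. A solution satisfies $p\,\mathcal U_sq$ if it lies in $Q$ at some hybrid time and in $P$ at all earlier times. It satisfies $p\,\mathcal U_wq$ if it satisfies $p\,\mathcal U_sq$ or never leaves $P$.

### C. Standing Assumptions

The following assumption is in force throughout.

**Assumption 2.3.**

1) The hybrid basic conditions hold. That is, $C$ and $D$ are closed, $F$ and $G$ are outer semicontinuous and locally bounded, $F$ has nonempty convex values on $C$, and $G$ has nonempty values on $D$.
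2) The sets $P$ and $Q$ are closed, and $Z:=P\setminus\operatorname{int}Q$ is nonempty and compact.
3) The set $\mathcal I$ is compact, and $\tau_M:=\max\mathcal I>0$.

**Definition 2.4 (Margin).** Given $\varepsilon>0$ and an integer $N$, the triple $(\mathcal H,P,Q)$ has *margin* $(\varepsilon,N)$ if no $\mathcal I_\varepsilon$-solution with range in $Z$ jumps more than $N$ times.

## III. Certifying $p\,\mathcal U_sq$ Using $m$ Functions

### A. Certificates

**Definition 3.1 (Certificate).** A *certificate of dimension $m\ge1$* consists of a $\mathcal C^1$ map $v:\mathbb R^n\to\mathbb R^m$, a locally Lipschitz quasimonotone map $f_c$, a nondecreasing map $f_d$, and vectors $\bar y,r\in\mathbb R^m$ with the following properties.

- **(C1)** $\langle\nabla v_i(x),\eta\rangle\le f_{c,i}(v(x))$ for all $i$, $x\in C\cap Z$, and $\eta\in F(x)$.
- **(C2)** $v(\eta)\le f_d(v(x))$ for all $x\in D\cap Z$ and $\eta\in G(x)$.
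- **(C3)** $v\le\bar y$ on $Z$, and $\{x\in Z:v(x)<r\}\subset Q$.
- **(C4)** Every maximal solution from $(\bar y,0)$ to the reduced system
$$\mathcal H_r:\ \begin{cases}(\dot y,\dot\tau)=(f_c(y),1)&\tau\in[0,\tau_M],\\ (y^+,\tau^+)=(f_d(y),0)&\tau\in\mathcal I\end{cases}$$
reaches a point where $y<r$.

The certificate is *strict* if $\{x\in Z:v(x)<r\}$ is empty.

For $m=1$ and $\bar y=\max_Zv$, these are essentially conditions 2)–4) of [1, Theorem 6.10]. There, the flow inequality is imposed only on velocities tangent to $C$. This makes no difference to our bounds, since $C$ is the whole space in our lower bounds.

For $y\in\mathbb R^m$, define the *enclosure* $E(y):=\{x\in Z:v(x)\le y\}$.

**Lemma 3.2.** Suppose that a solution $\phi$ with range in $Z$ and a solution $(y,\tau)$ to $\mathcal H_r$ jump at the same times. If $\phi\in E(y)$ at some time, then $\phi\in E(y)$ at all later times at which both are defined.

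*Proof.* During flows, apply (C1) and Lemma A.1. At jumps, $v(\phi^+)\le f_d(v(\phi))\le f_d(y)$. ∎

**Proposition 3.3 ($p\,\mathcal U_sq$ via a certificate).** If a certificate exists, then every complete $\mathcal I$-solution that satisfies $p\,\mathcal U_wq$ also satisfies $p\,\mathcal U_sq$. If the certificate is strict, then no complete $\mathcal I$-solution has range in $Z$.

*Proof.* Let $\phi$ be a complete $\mathcal I$-solution with range in $Z$. Run $\mathcal H_r$ from $(\bar y,0)$ with the jump times of $\phi$. The resulting solution is complete or escapes in finite time, so it is maximal. By (C4) and Lemma 3.2, $v(\phi)<r$ at some time. This is impossible for a strict certificate, and in general it shows that $\phi$ meets $Q$. On the other hand, a solution that satisfies $p\,\mathcal U_wq$ but not $p\,\mathcal U_sq$ remains in $P\setminus Q\subset Z$. ∎

### B. An Obstruction to Small Certificates

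The next lemma is the standard example of [12], expressed in terms of enclosures.

**Lemma 3.4.** Let $x^1,\dots,x^K\in Z$ and $y^1,\dots,y^K\in\mathbb R^m$ be such that $x^l\in E(y^{l'})$ exactly when $l\ne l'$. Then $m\ge K$.

*Proof.* For each $l$, choose a coordinate $i$ with $v_i(x^l)>y_i^l$. If two indices $l\ne l'$ receive the same coordinate, then
$$y^l_i<v_i(x^l)\le y^{l'}_i<v_i(x^{l'})\le y^l_i,$$
which is impossible. ∎

**Example 3.5 (Linear oscillator).** Fix $K\ge2$. Let $R_t$ be the rotation by the angle $t$, let $\Sigma:=\operatorname{diag}(\sqrt2,1)$, and put $\|x\|:=|\Sigma x|$. Take $C=D=\mathbb R^2$, $\mathcal I=\{2\pi\}$, and
$$\dot x=(-x_2,x_1),\qquad x^+=Bx:=\lambda\Sigma^{-1}R_{2\pi/L}\Sigma x,$$
where $\lambda\in(0,1)$ and $L$ is a positive integer. Let $P=\{1\le|x|\le5\}$ and let $Q$ be the closure of its complement, so that $Z=P$. Each period multiplies $\|x\|$ by $\lambda$. Hence every complete $\mathcal I$-solution from $P$ satisfies $p\,\mathcal U_sq$.

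If $z$ has polar angle $\vartheta$, then
$$\|R_tz\|^2=\|z\|^2\,\frac{1+\cos^2(\vartheta+t)}{1+\cos^2\vartheta}.$$
We can therefore choose first $L$ large, and then $\lambda$ close to $1$, so that $4\lambda^{-L}\le5$ and the following holds. Whenever $4<\|z\|\le4\lambda^{-L}$ and $\Sigma z$ makes an angle of at most $\pi/L$ with the first axis,
$$2\le\|R_{l\pi/K}z\|\le4\qquad\text{for all integers }0<|l|<K.\tag{1}$$

Consider any certificate and its reduced solution. Let $A:=\{2\le\|x\|\le4\}$, and note that every rotation of $A$ lies in $Z\setminus Q$. By (C3), (C4), and Lemma 3.2, there is a first period $j$ at whose beginning some $x\in A$ is not enclosed.

Follow $x$ backward. For $i\le\min\{j,L\}$, the solution from $B^{-i}x$ to $x$ stays in $Z$, so none of its points is enclosed at the corresponding time. Since $E(\bar y)=Z$, it follows that $j>L$. The minimality of $j$ gives $4<\|B^{-i}x\|\le4\lambda^{-L}$ for $1\le i\le L$. The directions of the vectors $\Sigma B^{-i}x$ are equally spaced, so one point $z=B^{-i}x$ satisfies (1).

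At the beginning of period $j-i$, all of $A$ is enclosed. Hence, for $1\le l,l'\le K$, the point $R_{l\pi/K}z$ is enclosed at time $l'\pi/K$ of that period exactly when $l\ne l'$. Lemma 3.4 gives $m\ge K$, even though $v$, $f_c$, and $f_d$ may be nonlinear. △

## IV. A Sufficient Number of Functions

The construction has three parts. We first obtain a single function that depends on a clock. We then describe a moving window by few coordinatewise comparisons. Finally, we use this description to eliminate the clock.

### A. A Function of the State and the Time to the Next Jump

**Lemma 4.1.** Suppose that $(\mathcal H,P,Q)$ has margin $(\varepsilon,N)$, and put $\bar s:=\tau_M+\varepsilon$. There is a smooth function $W:\mathbb R^n\times[0,\bar s]\to[0,3N+7]$ such that
$$\langle\nabla_xW(x,s),\eta\rangle-\partial_sW(x,s)\le-1/\bar s\qquad\forall x\in C\cap Z,\ \eta\in F(x),\ s\in[0,\bar s],\tag{2}$$
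$$W(\eta,s)\le W(x,0)-2\qquad\forall x\in D\cap Z,\ \eta\in G(x),\ s\in\mathcal I_\varepsilon.\tag{3}$$

*Proof.* Let $\mathcal K$ be the system with state $z=(x,s)$ that flows according to $F(x)\times\{-1\}$ on $(C\cap Z)\times[0,\bar s]$, and jumps into $G(x)\times\mathcal I_\varepsilon$ from $(D\cap Z)\times\{0\}$. After its first jump and before its last, a solution to $\mathcal K$ projects to an $\mathcal I_\varepsilon$-solution in $Z$. Hence solutions to $\mathcal K$ have at most $N+2$ jumps.

The flow intervals of the inflation $\mathcal K_\delta$, defined in the Appendix, have length at most $\bar s+2\delta$. By Lemma A.2, the bound $N+2$ also holds for $\mathcal K_\delta$ for some $\delta>0$. Let $W_0(z)$ be the largest number of jumps of a solution to $\mathcal K_\delta$ from $z$, with $W_0(z)=0$ if there is no solution. Lemma A.2, applied to $\mathcal K_\delta$, shows that $W_0$ is upper semicontinuous and hence measurable.

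Let $|e|\le\delta/2$. If $\zeta$ is a flow velocity of $\mathcal K$ at $z$, then $t\mapsto z+e+t\zeta$ solves $\mathcal K_\delta$ as long as $t|\zeta|\le\delta/2$. For such $t\ge0$,
$$W_0(z+e+t\zeta)\le W_0(z+e).$$
If $\mathcal K$ can jump from $z$ to $z'$, then $\mathcal K_\delta$ can jump from $z+e$ to $z'+e$, so
$$W_0(z'+e)\le W_0(z+e)-1.$$
Let $W_1$ be the convolution of $W_0$ with a smooth probability density supported in $(\delta/2)\mathbb B$. Averaging the two inequalities gives $\langle\nabla W_1(z),\zeta\rangle\le0$ and $W_1(z')\le W_1(z)-1$. The function $W:=3W_1+s/\bar s$ has the required properties. ∎

### B. A Moving Window

In the next lemma, the pair $(s,k)$ stands for the statement that $W(x,s)$ reaches level $k$. The vector $b(\sigma,c)$ will bound the reduced state when the next jump is $\sigma$ time units away. It must exclude level $c+1$ at the jump, and it may exclude only levels above $c$ at times near $\sigma$. The boundary of the excluded region must also move at exactly the speed of $\sigma$.

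**Lemma 4.2.** Let $M,J$ be positive integers with $M<2^J$, let $T>0$, and put $\theta:=1/20$. There exist $m\le24(T+2J+5)$ and maps $a,b:\mathbb R\times\{0,\dots,M\}\to\mathbb R^m$, smooth in the first argument and bounded together with their first derivatives, such that
$$g(s,k;\sigma,c):=\max_i\,\big(a_i(s,k)-b_i(\sigma,c)\big)$$
has the following properties for $s\in\mathbb R$ and $\sigma\in[0,T]$.

1) $g(0,c+1;0,c)\ge\theta$ for every $c<M$.
2) If $g(s,k;\sigma,c)>0$, then $k>c$ and $|s-\sigma|<4J$.
3) If $0<g(s,k;\sigma,c)<\theta$ and the maximum is attained at $i$, then $\partial_sa_i(s,k)=\partial_\sigma b_i(\sigma,c)$.

*Proof.* The excluded region will be a union of rectangles, one for each dyadic scale $d\ge0$. Put
$$c_d:=2^d\big(\lceil c/2^d\rceil+1\big),\qquad w_d:=4d+4.$$
Then
$$c+2^d\le c_d<c+2^{d+1},\qquad c_d<c_{d+1}\le c_d+2^{d+1}.\tag{4}$$
The last inequality holds because $c_{d+1}-c_d$ is a multiple of $2^d$ smaller than $3\cdot2^d$. For fixed $k$ and $c$, define
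$$\gamma(u):=\max\big(\{0\}\cup\{\theta(w_d-|u|):c_d\le k\}\big).$$
Only scales $d<J$ can satisfy $c_d\le k$.

*Construction.* The coordinates are indexed by $i=(\iota,\nu,d_0,\ell)$, where $\iota\in\{-1,1\}$, $\nu\in\{0,1\}$, $d_0\in\{0,\dots,5\}$, and $\ell$ is an integer in $\iota[0,T]+[-\frac32,2J+\frac52]$. There are at most $24(T+2J+5)$ such indices.

Coordinate $i$ serves all scales $0\le d<J$ with $d\equiv d_0\pmod6$. For these scales, let $\Gamma_d:=2^d(2\mathbb Z+\nu)$, and let $\lfloor k\rfloor_d$ be the largest element of $\Gamma_d$ not exceeding $k$. Set
$$\xi_d:=\iota s-\ell-2d,\qquad \hat a_d:=\lfloor k\rfloor_d-2^{d-1}-\theta\xi_d,$$
$$\zeta_d:=\iota\sigma-\ell+2d+4,\qquad \hat b_d:=c_d-2^{d-1}-\theta\zeta_d.$$
The offsets $2^{d-1}$ are what allow different scales to share a coordinate.

Choose smooth functions $\chi,\psi:\mathbb R\to[0,1]$ as follows. The function $\chi$ equals $1$ on $[-\frac12,\frac12]$ and is supported in $(-1,1)$. The function $\psi$ equals $1$ on $[-\frac12,\frac{11}2]$ and is supported in $(-1,6)$. Let $L_0$ exceed all values of $|\hat a_d|$ and $|\hat b_d|$ for $\xi_d$ and $\zeta_d$ in these supports. Summing over the scales served by $i$, define
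$$a_i:=-L_0+\sum_d\chi(\xi_d)(\hat a_d+L_0),\qquad b_i:=L_0+\sum_{d:\ c_d\in\Gamma_d}\psi(\zeta_d)(\hat b_d-L_0).$$
Consecutive scales served by $i$ shift $\xi_d$ and $\zeta_d$ by $12$. Hence each sum has at most one nonzero term.

*An upper estimate.* We claim that, for all real $s,\sigma$ and all $i$,
$$\min\{a_i-b_i,\theta\}\le\gamma(s-\sigma).\tag{5}$$
We may assume $a_i>b_i$. Then both sums have a nonzero term, say of scale $d'$ in $a_i$ and of scale $d$ in $b_i$. Put $u:=\iota(s-\sigma)$. We have
$$\zeta_d-\xi_{d'}=2d+2d'+4-u\in(-2,7),\tag{6}$$
$$0<a_i-b_i\le\hat a_{d'}-\hat b_d=\lfloor k\rfloor_{d'}-c_d+2^{d-1}-2^{d'-1}+\theta(\zeta_d-\xi_{d'}).\tag{7}$$
The last term in (7) is smaller than $1/2$.

Suppose first that $d'=d$, so that $\zeta_d-\xi_d=w_d-u$. The number $\lfloor k\rfloor_d-c_d$ is a multiple of $2^{d+1}$, and it is nonnegative by (7). In particular, $c_d\le k$. There are three cases.

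- If $u<0$, then $|u|<3$ by (6), so $\gamma(u)\ge\theta$.
- If $u\ge0$ and $\lfloor k\rfloor_d=c_d$, then $a_i-b_i\le\theta(w_d-u)\le\gamma(u)$.
- If $u\ge0$ and $\lfloor k\rfloor_d>c_d$, then $k\ge c_{d+1}$ by (4), and $u<w_{d+1}-2$ by (6). So $\gamma(u)\ge\theta$.

Suppose next that $d'\ne d$, and put $\bar d:=\max\{d,d'\}\ge6$. By (7) and (4),
$$k>c+2^{d-1}+2^{d'-1}-\tfrac12\ge c+2^{\bar d-1}>c_{\bar d-2}.$$
Since $6\le d+d'\le2\bar d-6$, relation (6) gives $0<u<w_{\bar d-2}-2$. Again $\gamma(u)\ge\theta$, and (5) is proved.

*A lower estimate.* We claim that
$$g\ge\min\{\gamma(s-\sigma),\theta\}\qquad\text{if }\sigma\in[0,T]\text{ and }\gamma(s-\sigma)>0.\tag{8}$$
Choose $\iota$ so that $u:=\iota(s-\sigma)\ge0$. Let $d$ be the smaller of the largest scale with $c_d\le k$ and the least scale with $w_d\ge u+1$. Then
$$c_d\le k,\qquad 0<w_d-u<5,\qquad\theta(w_d-u)\ge\min\{\gamma(u),\theta\}.$$
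Choose $d_0\equiv d\pmod 6$, choose $\nu$ with $c_d\in\Gamma_d$, and choose an integer $\ell$ with $|\xi_d|\le\frac12$. Then $\zeta_d=\xi_d+w_d-u$ lies in $[-\frac12,\frac{11}2]$, and $\ell=\iota\sigma+2d+4-\zeta_d$ lies in the permitted range. Both cutoffs equal $1$, so $a_i-b_i=\hat a_d-\hat b_d\ge\theta(w_d-u)$. This proves (8).

*Conclusion.* Item 1) follows from (8), since $c_0=c+1$. Item 2) follows from (5), since $w_d\le4J$ for $d<J$. In the situation of item 3), relations (5) and (8) give $\gamma(s-\sigma)=g<\theta$. By (5), the function $t\mapsto a_i(s+t,k)-b_i(\sigma+t,c)$ then has a maximum at $t=0$, where its derivative must vanish. ∎

### C. Eliminating the Clock

**Theorem 4.3 (Upper bound).** Suppose that Assumption 2.3 holds and that $(\mathcal H,P,Q)$ has margin $(\varepsilon,N)$, where $0<\varepsilon\le\tau_M$ and $N\ge2$. Then there is a strict certificate, with $v$ smooth and $f_c$ globally Lipschitz, of dimension
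$$m\le960\,\frac{\tau_M}{\varepsilon}\log_2N.$$

*Proof.* Put $\rho:=\tau_M/\varepsilon$, $M:=3N+7$, and $J:=\lceil\log_2(M+1)\rceil$. Then $4\le J\le5\log_2N$. Rescaling time only multiplies $F$ and $f_c$ by a positive constant, so we may assume $\varepsilon=4J$. Take $W$ from Lemma 4.1, and take $a,b$ from Lemma 4.2 with $T=\tau_M=4J\rho$. Then
$$m\le24(4J\rho+2J+5)\le192J\rho\le960\rho\log_2N.$$

Let $L$ bound the absolute values of all $a_i$, $b_i$, and their first derivatives. Choose $\Lambda$ such that
$$\Lambda\theta/\bar s>2L,\qquad e^{\Lambda/2}>\max\{2L,\,2/\theta\}.\tag{9}$$
Let $\mu$ be the uniform probability measure on $\Omega:=[0,\bar s]\times\{0,\dots,M\}$. For $\kappa>0$, define
$$h(x,s,k):=e^{\Lambda(k-W(x,s))},\qquad V_i(x):=\max_{(s,k)\in\Omega}\big(a_i(s,k)-h(x,s,k)\big),$$
$$v_i^\kappa(x):=\frac1\kappa\log\int_\Omega e^{\kappa(a_i(s,k)-h(x,s,k))}\,d\mu.$$
The map $v^\kappa$ is smooth, satisfies $v^\kappa\le V$ everywhere, and converges to $V$ uniformly on $Z$ as $\kappa\to\infty$. We will take $v=v^\kappa$ for a large $\kappa$.

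*Step 1: a strict inequality at contact points.* Let $x\in C\cap Z$, $\eta\in F(x)$, and $\sigma\in[0,\tau_M]$. Suppose that $V(x)\le b(\sigma,c)$, with equality in coordinate $i$. We claim that every maximizer $(s,k)$ in the definition of $V_i(x)$ satisfies
$$-\langle\nabla_xh(x,s,k),\eta\rangle<-\partial_\sigma b_i(\sigma,c).\tag{10}$$

At such a maximizer, $a_i-b_i=h$ and $a_l-b_l\le h$ for all $l$. Thus $g=a_i-b_i=h>0$. Item 2) of Lemma 4.2 gives $s<\bar s$, so maximality implies $\partial_sa_i\le\partial_sh$. By (2), $\langle\nabla_xh,\eta\rangle-\partial_sh\ge\Lambda h/\bar s$. Therefore
$$-\langle\nabla_xh,\eta\rangle\le-\partial_sa_i-\Lambda h/\bar s.$$
If $h<\theta$, then (10) follows from item 3) of Lemma 4.2. If $h\ge\theta$, it follows from (9).

*Step 2: the reduced flow map.* Put $\Delta_i(w,y):=|w_i-y_i|+\sum_{l\ne i}[w_l-y_l]_+$, and define
$$f^\kappa_{c,i}(y):=\max_{x\in C\cap Z,\ \eta\in F(x)}\Big(\langle\nabla v_i^\kappa(x),\eta\rangle-\kappa\Delta_i(v^\kappa(x),y)\Big).$$
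The maximum is over a compact set. The map $f_c^\kappa$ is globally Lipschitz and quasimonotone, and it satisfies (C1) with $v^\kappa$. We claim that, for all large $\kappa$,
$$f_c^\kappa(b(\sigma,c))\le-\partial_\sigma b(\sigma,c)\qquad\forall\sigma\in[0,\tau_M],\ c\in\{0,\dots,M\}.\tag{11}$$
If $C\cap Z$ is empty, we take $f^\kappa_{c,i}\equiv-L$ instead, and (11) is immediate.

Suppose that the claim fails. Then there are fixed $i,c$, a sequence $\kappa\to\infty$, and points $(x_\kappa,\eta_\kappa,\sigma_\kappa)\to(x,\eta,\sigma)$, with $x\in C\cap Z$ and $\eta\in F(x)$, such that
$$\langle\nabla v_i^\kappa(x_\kappa),\eta_\kappa\rangle-\kappa\Delta_i\big(v^\kappa(x_\kappa),b(\sigma_\kappa,c)\big)>-\partial_\sigma b_i(\sigma_\kappa,c).\tag{12}$$
The gradient in (12) is the average of $-\nabla_xh(x_\kappa,\cdot)$ under the probability measure $\mu_\kappa$ proportional to $e^{\kappa(a_i-h(x_\kappa,\cdot))}\mu$. It is therefore bounded uniformly in $\kappa$, and (12) forces $\Delta_i\to0$. Hence $x$ is a contact point as in Step 1.

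The continuous functions $a_i-h(x_\kappa,\cdot)$ converge uniformly on $\Omega$, and $\mu$ has full support. Thus a subsequence of $\mu_\kappa$ converges weakly to a probability measure supported on the maximizers for $V_i(x)$. By (12), the average of $-\langle\nabla_xh,\eta\rangle$ under this measure is at least $-\partial_\sigma b_i(\sigma,c)$. This contradicts (10).

Fix $\kappa$ such that (11) holds and $v_i^\kappa\ge V_i-\theta/2$ on $Z$ for all $i$. Set $v:=v^\kappa$ and $f_c:=f_c^\kappa$.

*Step 3: the reduced jump map.* For $0\le c\le M$, put $z(c):=\min_{\sigma\in\mathcal I}b(\sigma,c)$. Choose $r$ with $r\le v$ on $Z$, choose any vector $z(-1)<r$, and let $\bar y:=z(M)$. Item 2) of Lemma 4.2 gives $a\le z(M)$, so $v\le\bar y$ everywhere. Thus (C3) holds in its strict form.

We claim that, for $x\in D\cap Z$, $\eta\in G(x)$, and $0\le c\le M$,
$$v(x)\le b(0,c)\quad\Longrightarrow\quad c\ge1\ \text{ and }\ v(\eta)\le z(c-1).\tag{13}$$
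We first show that $W(x,0)\le c+\frac32$. This is clear if $c=M$. Otherwise, item 1) of Lemma 4.2 gives an index $i$ with
$$b_i(0,c)\ge v_i(x)\ge V_i(x)-\theta/2\ge b_i(0,c)+\theta/2-h(x,0,c+1).$$
Hence $h(x,0,c+1)\ge\theta/2>e^{-\Lambda/2}$, which gives the bound.

By (3), $0\le W(\eta,s)\le c-\frac12$ for all $s\in\mathcal I_\varepsilon$. In particular, $c\ge1$. Now let $\sigma\in\mathcal I$ and $(s,k)\in\Omega$. If $a_i(s,k)>b_i(\sigma,c-1)$, then item 2) of Lemma 4.2 gives $k\ge c$ and $s\in\mathcal I_\varepsilon$, so $h(\eta,s,k)\ge e^{\Lambda/2}>2L$. In every case, therefore,
$$a_i(s,k)-h(\eta,s,k)\le b_i(\sigma,c-1).$$
Since $v\le V$, this proves (13).

Define
$$f_d(y):=\min\Big(\{\bar y\}\cup\{z(c-1):0\le c\le M,\ y\le b(0,c)\}\Big).$$
Increasing $y$ can only remove vectors from this minimum, so $f_d$ is nondecreasing. Condition (C2) follows from (13) and $v\le\bar y$.

*Step 4: the reduced solutions.* Since $f_c$ is globally Lipschitz and $\tau_M\in\mathcal I$, every maximal solution to $\mathcal H_r$ jumps infinitely often. Consider a flow interval of length $\sigma\in\mathcal I$ that begins with $y\le z(c)$, where $c\ge0$. By (11) and Lemma A.1, $y\le b(\sigma-t,c)$ after $t$ time units. Thus $y\le b(0,c)$ before the jump, and $y\le z(c-1)$ after it. Starting from $\bar y$, we obtain $y\le z(-1)<r$ after $M+1$ jumps. This proves (C4). ∎

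## V. A Necessary Number of Functions

We now show that the bound of Theorem 4.3 has the right order. The system below carries a countdown and a level. Its enclosures must descend through all levels, and an averaging argument over dyadic scales extracts a large configuration as in Lemma 3.4.

**Theorem 5.1 (Lower bound).** Let $\mathcal I\subset\mathbb R_{\ge0}$ be compact with $\tau_M>0$. Let $0<\varepsilon\le\tau_M$, and let $N\ge\max\{2,(\tau_M/\varepsilon)^4\}$ be an integer. There is a triple $(\mathcal H,P,Q)$ satisfying Assumption 2.3, with $C=D=\mathbb R^2$, $F$ constant, and $G$ single valued and smooth, such that:

1) the triple has margin $(\varepsilon,N)$, and every maximal $\mathcal I_\varepsilon$-solution from $P$ is complete and satisfies $p\,\mathcal U_sq$;
2) every certificate has dimension $m\ge\frac1{100}\,\frac{\tau_M}{\varepsilon}\log_2N$.

*Proof.* Rescale time so that $\tau_M=1$, and put $\rho:=1/\varepsilon$.

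*Step 1: the system.* Write $x=(s,k)$, and let
$$F:=(-1,0),\qquad P:=[-1,5]\times\{1,\dots,N\},\qquad Q:=\{s\le-1\}\cup\{s\ge5\}.$$
Then $Z=P$. For $1\le k\le N$, put $D_k:=[0,\varepsilon]\times\{k\}$ and
$$Y_k:=\big([0,5]\times\{1,\dots,k-1\}\big)\cup\big([1+2\varepsilon,5]\times\{k,\dots,N\}\big).$$
The sets $Y_k$ increase with $k$.

Let $x^*:=(6,0)$. Choose a smooth curve $G_k:\mathbb R\to Y_k\cup\{s>5\}$ that equals $x^*$ outside $(0,\varepsilon)$ and passes through every point of $Y_k$. Such a curve is obtained by entering each segment of $Y_k$ from the right and returning along it. With $\chi$ as in the proof of Lemma 4.2, set
$$G(s,k):=x^*+\sum_{l=1}^N\chi(k-l)\big(G_l(s)-x^*\big).$$
Then $G(D_k)\cap Z=Y_k$ and $G(P)\subset P\cup Q$.

A jump that stays in $Z$ starts at a point with $0<s<\varepsilon$. If it does not decrease $k$, then it lands at $s\ge1+2\varepsilon$. For an $\mathcal I_\varepsilon$-solution, the following jump then starts at $s\ge\varepsilon$ and leaves $Z$. Hence the levels from which successive jumps within $Z$ start are strictly decreasing, and there are at most $N$ such jumps. Maximal $\mathcal I_\varepsilon$-solutions are complete, and they cannot leave $P$ without meeting $Q$. This proves item 1).

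*Step 2: a family of enclosures.* Fix a certificate and the maximal reduced solution from $(\bar y,0)$ whose flow lengths equal $1$. Let $S_j(\tau)$ be its enclosure at time $\tau$ of period $j$, where periods are numbered from $0$. By (C3) and (C4), the enclosure lies in $Q$ at some time of some period $j^*$. The flow from $(4,1)$ stays in $Z\setminus Q$ for a whole period, so $(4,1)\notin S_{j^*}(0)$. In particular, $j^*>0$.

For $j<j^*$, let $\lambda_j$ be the largest $k$ with $D_k\subset S_j(1)$, or $0$ if there is none. By Lemma 3.2, $\lambda_0=N$, and $S_{j+1}(0)\supset Y_{\lambda_j}$ whenever $\lambda_j\ge1$. Since $(4,1)\in Y_1$, we get $\lambda_{j^*-1}=0$.

For $0\le c<N$, let $j(c)\ge1$ be the first $j$ with $\lambda_j\le c$, and define
$$E_c(\tau):=\bigcap_{c\le c'<N}S_{j(c')}(\tau),\qquad\tau\in[0,1].$$
This set is again an enclosure, because $E(y)\cap E(y')=E(\min\{y,y'\})$. It increases with $c$. A flow in $Z$ that belongs to $E_c(\tau)$ at one time belongs to it at all later times in $[0,1]$. Moreover,
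$$Y_{c+1}\subset E_c(0),\qquad D_k\not\subset E_c(1)\quad\text{for }k>c.\tag{14}$$

For $c<k\le N$, put
$$\beta(c,k,\tau):=\sup\{u\in[0,2\varepsilon]:(1-\tau+u,k)\notin E_c(\tau)\}.$$
By (14) and forward invariance, the set on the right is nonempty. The function $\beta$ is nonincreasing in both $c$ and $\tau$. For $s\in[0,3]$,
$$(s,k)\in E_c(\tau)\quad\text{if }k\le c,\ \text{ or if }k>c\text{ and }s>1-\tau+\beta(c,k,\tau).\tag{15}$$
Indeed, if $k\le c$ or $s+\tau\ge1+2\varepsilon$, then $(s+\tau,k)\in Y_{c+1}$. The remaining case follows from the definition of $\beta$.

*Step 3: choosing a scale.* There is nothing to prove if $\rho\log_2N\le100$, so assume otherwise. Since $\rho\le N^{1/4}$, this implies $N\ge16$. Put
$$J:=\lfloor\tfrac12\log_2N\rfloor,\qquad K:=\lfloor J\rho/4\rfloor,\qquad\tau_i:=1-i/K\quad(1\le i\le K).$$
Using $\lfloor t\rfloor\ge t/2$ for $t\ge1$, and $\log_2N\le4N^{1/4}$, we obtain
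$$K\ge\tfrac1{32}\rho\log_2N,\qquad K2^{J-1}\le N/4.\tag{16}$$

For $1\le k\le N$ and $1\le i\le K$, consider the sequence
$$\omega_{k,i}(d):=\beta\big([k-2^d]_+,k,\tau_i\big),\qquad d\ge0.$$
It is nondecreasing and takes values in $[0,2\varepsilon]$. For $0\le d<J$, call the triple $(k,i,d)$ *bad* if
$$\omega_{k,i}(d+t)\ge\omega_{k,i}(d)+t/K\qquad\text{for some integer }t\ge1.$$

Fix $k$ and $i$. Take the least bad $d$ with a corresponding $t$, then the least bad scale that is at least $d+t$, and so on. The resulting intervals $[d,d+t)$ are disjoint and cover all bad scales. Adding the increments of $\omega_{k,i}$ shows that their total length is at most $2\varepsilon K\le J/2$. Hence there are at most $NKJ/2$ bad triples in all.

For integers $0\le k_0\le3N/4$ and $0\le d<J$, put $k_i:=k_0+i2^d$. By (16), $k_K\le N$. There are at least $3NJ/4$ pairs $(k_0,d)$, and different pairs give disjoint sets of triples $\{(k_i,i,d):1\le i\le K\}$. Some pair therefore gives at most $2K/3$ bad triples. Fix that pair, and call $i$ *good* if $(k_i,i,d)$ is not bad. At least $K/3$ indices are good.

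*Step 4: applying Lemma 3.4.* Put $E^i:=E_{k_{i-1}}(\tau_i)$. Let $i$ be good, let $1\le l<i$, and put $t:=i-l$. Then $\tau_l-\tau_i=t/K$ and $k_i-k_{l-1}=(t+1)2^d\le2^{d+t}$. The monotonicity of $\beta$ gives
$$\beta(k_{l-1},k_i,\tau_l)\le\omega_{k_i,i}(d+t)<\omega_{k_i,i}(d)+t/K.$$
It follows that
$$1-\tau_l+\beta(k_{l-1},k_i,\tau_l)<1-\tau_i+\beta(k_{i-1},k_i,\tau_i).\tag{17}$$
By the definition of $\beta$, there is a point $x^i=(s_i,k_i)\notin E^i$ such that $s_i\in[0,3]$ exceeds the left side of (17) for every $l<i$. By (15), $x^i\in E^l$ for all $l<i$. For $l>i$, we have $k_i\le k_{l-1}$, so (15) again gives $x^i\in E^l$.

Lemma 3.4, applied to the good indices, yields $m\ge K/3\ge\frac1{96}\rho\log_2N$. ∎

**Remark 5.2.** The choice $\varepsilon=\tau_M$ is allowed. Thus no fixed number of functions suffices even among systems that tolerate every flow length in $[0,2\tau_M]$.

## VI. Necessary and Sufficient Conditions for a Certificate

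**Theorem 6.1 (Existence of a strict certificate).** Under Assumption 2.3, the following are equivalent:

1) no complete $\mathcal I$-solution has range in $Z$;
2) the triple $(\mathcal H,P,Q)$ has margin $(\varepsilon,N)$ for some $\varepsilon>0$ and some $N$;
3) a strict certificate of some finite dimension exists.

*Proof.* Suppose that 2) fails. Then, for every $l\ge1$, some $\mathcal I_{1/l}$-solution with range in $Z$ has at least $l$ jumps. Apply Lemma A.2 to $(C\cap Z,F,D\cap Z,G)$. It gives a solution with infinitely many jumps, whose range lies in $Z$ and whose flow lengths lie in the closed set $\mathcal I$. Thus 1) implies 2).

A margin is preserved when $\varepsilon$ decreases or $N$ increases, so 2) implies 3) by Theorem 4.3. Finally, 3) implies 1) by Proposition 3.3. ∎

Let $m^\star(\mathcal I,\varepsilon,N)$ be the least $m$ such that every triple that satisfies Assumption 2.3 and has margin $(\varepsilon,N)$, in any state dimension, admits a certificate of dimension at most $m$.

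**Theorem 6.2 (Worst-case dimension).** Let $\mathcal I\subset\mathbb R_{\ge0}$ be compact with $\tau_M>0$, let $0<\varepsilon\le\tau_M$, and let $N\ge\max\{2,(\tau_M/\varepsilon)^4\}$. Then
$$\frac1{100}\,\frac{\tau_M}\varepsilon\log_2N\ \le\ m^\star(\mathcal I,\varepsilon,N)\ \le\ 960\,\frac{\tau_M}\varepsilon\log_2N.$$

*Proof.* Combine Theorems 4.3 and 5.1. ∎

**Remark 6.3.** One could instead impose (C4) separately at each initial value $v(x)$ with $x\in Z$. For $m>1$, the reduced system may then simply contain a copy of the original dynamics, in the manner of [17]. Theorem 6.2 nevertheless holds for this variant too.

For the upper bound, Step 4 of the proof of Theorem 4.3 applies to every initial value below $\bar y$. For the lower bound, we use a set-valued jump map. Take $D_k:=\{(0,k)\}$, let $G:=Y_k\cup\{x^*\}$ on $D_k$, and let $G:=\{x^*\}$ elsewhere. Start the reduced solution at $v(1,N)$. The flow from $(1,N)$ shows that $j^*>0$ and $\lambda_0=N$, and the rest of the proof of Theorem 5.1 is unchanged.

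## VII. Conclusion

Under the hybrid basic conditions and compactness, the flow-length test of [1] becomes necessary and sufficient for the exit of complete $\mathcal I$-solutions from $P\setminus\operatorname{int}Q$, once its strict form is allowed finitely many functions. One function is enough if it may read a clock, as in Lemma 4.1. Without the clock, the worst-case number is of order $(\tau_M/\varepsilon)\log N$ for $\varepsilon\le\tau_M$ and $N\ge\max\{2,(\tau_M/\varepsilon)^4\}$.

We have not determined the exact order outside that range or within the class of linear systems. The converse theorem also does not cover systems with a complete $\mathcal I$-solution that stays in $P$ and meets $Q$ only on its boundary.

## Appendix: Auxiliary Results

The first lemma is the classical Müller–Kamke comparison principle; see [18].

**Lemma A.1.** Let $f$ be locally Lipschitz and quasimonotone. Let $u,w:[0,T]\to\mathbb R^m$ be absolutely continuous, with $\dot u\le f(u)$ and $\dot w\ge f(w)$ almost everywhere. If $u(0)\le w(0)$, then $u\le w$ on $[0,T]$.

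*Proof.* Put $\omega:=\sum_i[u_i-w_i]_+$. There is a constant $L$ such that, at almost every time with $u_i>w_i$,
$$\dot u_i-\dot w_i\le f_i(\max\{u,w\})-f_i(w)\le L\omega.$$
Thus $\dot\omega\le mL\omega$ almost everywhere. Since $\omega(0)=0$, Gronwall's inequality gives $\omega\equiv0$. ∎

For a system $\mathcal K=(C,F,D,G)$ and $\delta\ge0$, the *inflation* $\mathcal K_\delta$ has flow set $C+\delta\mathbb B$, jump set $D+\delta\mathbb B$, and maps
$$F_\delta(z):=\overline{\operatorname{co}}\,F((z+\delta\mathbb B)\cap C),\qquad G_\delta(z):=G((z+\delta\mathbb B)\cap D)+\delta\mathbb B.$$
The second lemma is the form of well-posedness [16, Chapter 6] that we use. It follows by applying the Arzelà–Ascoli theorem and the convergence theorem for differential inclusions on each flow interval, and passing to a diagonal subsequence.

**Lemma A.2.** Let $\mathcal K$ satisfy the hybrid basic conditions and have compact flow and jump sets. Then each $\mathcal K_\delta$ has the same properties. Let $\delta_l\ge0$ tend to $0$, and let $\phi_l$ be a solution to $\mathcal K_{\delta_l}$ with at least $J_l$ jumps, where $J_l\to J\in\{1,2,\dots,\infty\}$. Suppose that the flow lengths of the $\phi_l$ are uniformly bounded. Then $\mathcal K$ has a solution with $J$ jumps whose initial point, and whose flow lengths before those jumps, are the limits of those of a subsequence of $(\phi_l)$.
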